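# Integration Error of Discretized Diffusions: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Erdogdu, Mackey, and Shamir base their guarantees for global non-convex optimization on an explicit bound for the integration error of a discretized dissipative diffusion. We give a short, self-contained proof of that bound under the same hypotheses and for the same step sizes. The proof expands an Euler step as a function of its step size. The remainder is then evaluated at a shorter Euler step, which obeys the same moment bound as the chain itself. This removes the higher-order term of the original estimate and increases none of its other constants.

## 1 Introduction

Consider minimizing a function $f:\mathbb R^d\to\mathbb R$ by simulating a diffusion whose invariant density $p$ concentrates near the minimizers. If $X_1,\dots,X_M$ are the Euler iterates with step size $\eta$, the quality of the simulation is measured by the *integration error*

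$$
\Big|\frac1M\sum_{m=1}^M\mathbb E f(X_m)-p(f)\Big|,\qquad p(f)=\int f(x)p(x)\,dx .
$$

The main theorem of Erdogdu, Mackey, and Shamir [4, Thm. 3.1] bounds this error by $\mathcal O(\frac1{\eta M}+\eta)$. Its constants are explicit in the growth and dissipativity parameters of the diffusion and in the Stein factors of $f$.

The original proof contains two long computations. The first is a fourth-order spatial Taylor expansion of the solution to the Poisson equation. Its remainder is evaluated on the chord from $X_m$ to $X_{m+1}$ and is split into products of drift and noise moments. The second is a six-index multinomial expansion, which bounds the moments of the chain.

In this paper, we prove the theorem without either computation. Our contributions are the following:

- We use a second-order expansion in the step size. Its single remainder is evaluated at an Euler step of size $t\le\eta$. One moment bound therefore controls both the chain and the remainder, and Hölder's inequality finishes the estimate.
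- We obtain that moment bound without expanding any power. An even moment of an Euler step is a polynomial in the step size, and submultiplicativity bounds all of its coefficients at once.
- We sharpen the conclusion. The term $c_3\eta^{1+(1\wedge n/2)}$ of [4] disappears, and the factor $1+3^{n-1}$ in the leading constant becomes $1/8$.

Beyond calculus, the proof uses only Gaussian integration by parts and the inequalities of Hölder and Minkowski. No result of [4] is assumed. As in the original theorem, finiteness of the Stein factors is a hypothesis. The sufficient conditions for it in [4, Thm. 3.2] are a separate result, which we neither use nor reprove.

Section 1.1 discusses earlier work, and Section 2 introduces the Euler step and our notation. Section 3 states the theorem, and Section 4 records its consequence for optimization. Section 5 concludes, and Appendix A contains the proof.

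### 1.1 Related work

Like [4], we telescope the Poisson solution along the chain. This strategy is that of Mattingly, Stuart, and Tretyakov [8, Thm. 5.1]; see also Lamberton and Pagès [6] for decreasing step sizes. The proof in [8] uses a spatial Taylor expansion on the torus, where no moment bounds are needed. Vollmer, Zygalakis, and Teh [10] and Brosse et al. [1, Thm. 7] carry the strategy to Langevin algorithms on $\mathbb R^d$, with unspecified constants. Chen, Ding, and Carin [2] expand in the step size, but they assume the moment bounds and leave the remainder in $\mathcal O(\cdot)$ form. We know of no proof of the explicit theorem other than the one in [4].

Applying the frozen generator twice is a classical Itô–Taylor device of weak error analysis [5, 9]. The closest use we know is by Crisan, Dobson, and Ottobre [3, proof of Thm. 3.2], who apply it to the semigroup of a smooth elliptic diffusion. They take the necessary mixed moments of the chain and its interpolation as a hypothesis. Here those moments are proved, with the constant that [4] requires.

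Transferring a Lyapunov function from a diffusion to its Euler scheme is also standard [7]. Our Lemma A.1 is the drift inequality of [4, Lem. A.1], reproved from the same generator formula with both growth regimes handled together. Our Lemma A.2 extends [4, Lem. A.2] to intermediate times. Its coefficient bound is an instance of the classical method of majorants. The simplification comes from combining these familiar tools so that the remainder needs no moment analysis of its own.

## 2 Euler Steps of Variable Size: Preliminaries

Let $b:\mathbb R^d\to\mathbb R^d$ and $\sigma:\mathbb R^d\to\mathbb R^{d\times l}$ be the coefficients of a diffusion $dZ_t=b(Z_t)\,dt+\sigma(Z_t)\,dB_t$ with invariant density $p$. Its Euler scheme is $X_{m+1}=X_{m,\eta}$, where

$$
X_{m,t}=X_m+t\,b(X_m)+\sqrt t\,\sigma(X_m)W_m,\qquad 0\le t\le\eta,
$$

and $W_m$ is a standard Gaussian vector independent of $X_m$. For a deterministic starting point $x$ and a standard Gaussian $W$, we write

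$$
Y^x_t=x+t\,b(x)+\sqrt t\,\sigma(x)W .
$$

Let $\sigma_1,\dots,\sigma_l$ be the columns of $\sigma$. The *generator frozen at $x$* is the constant-coefficient operator

$$
\mathcal A_xg(y)=\nabla g(y)[b(x)]+\frac12\sum_j\nabla^2g(y)[\sigma_j(x),\sigma_j(x)] .
$$

The generator of the diffusion is $\mathcal Ag(x)=\mathcal A_xg(x)$.

Suppose $g$ is twice differentiable with a polynomially bounded Hessian. Differentiating under the expectation and using the Gaussian identity $\mathbb E[W^{(j)}h(W)]=\mathbb E[\partial_jh(W)]$ in each coordinate gives, for $t>0$,

$$
\frac d{dt}\mathbb E\,g(Y^x_t)
=\mathbb E\,\nabla g(Y^x_t)\Big[b(x)+\frac{\sigma(x)W}{2\sqrt t}\Big]
=\mathbb E\,\mathcal A_xg(Y^x_t).
\tag{2.1}
$$

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. For a multilinear form $T$, the norm $\|T\|_{\mathrm{op}}$ is the supremum of $|T[v_1,\dots,v_i]|$ over unit vectors. For a random vector $\xi$, we set $\|\xi\|_{L^N}=(\mathbb E\|\xi\|^N)^{1/N}$. For even $N$, the $N$-th moment of a standard normal variable is $(N-1)!!=1\cdot3\cdots(N-1)$.

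## 3 An Explicit Bound on Integration Error

We work under the three conditions of [4]. The first two concern only the diffusion.

**Condition 1 (Growth).** There is an $r\in\{1,2\}$ such that, for all $x$,

$$
\|b(x)\|\le\tfrac{\lambda_b}4(1+\|x\|),\qquad
\|\sigma(x)\|_{\mathrm F}\le\tfrac{\lambda_\sigma}4(1+\|x\|),\qquad
\|\sigma\sigma^\top(x)\|_{\mathrm{op}}\le\tfrac{\lambda_a}4(1+\|x\|^r).
$$

**Condition 2 (Dissipativity).** There are $\alpha,\beta>0$ such that, for all $x$,

$$
\mathcal A\|x\|^2=2\langle b(x),x\rangle+\|\sigma(x)\|_{\mathrm F}^2\le-\alpha\|x\|^2+\beta .
$$

The objective enters through the third condition.

**Condition 3 (Stein factors).** The Poisson equation $\mathcal Au=f-p(f)$ has a four times differentiable solution $u$. For some $n\ge0$ and all $x,y$, it satisfies

$$
|u(x)-u(y)|\le\zeta_1(1+\|x\|^n+\|y\|^n)\|x-y\|,
$$

$$
\|\nabla^iu(x)\|_{\mathrm{op}}\le\zeta_i(1+\|x\|^n),\qquad i=2,3,4 .
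$$

**Theorem 3.1 (Integration error).** *Assume Conditions 1–3. Let $N\ge n+4$ be an even integer, and suppose that*

$$
0<\eta<1\wedge\frac{\alpha}{2C},\qquad C=(N-1)!!\,\Big(1+\frac{\lambda_b}2+\frac{\lambda_\sigma}2\Big)^N .
$$

*Then, for every $M\ge1$,*

$$
\Big|\frac1M\sum_{m=1}^M\mathbb Ef(X_m)-p(f)\Big|\le\Big(\frac{6\zeta_1}{\eta M}+c\,\eta\Big)K,
\tag{3.1}
$$

*where*

$$
c=\frac1{16}\Big[2\zeta_2\lambda_b^2+\zeta_3\lambda_b\lambda_\sigma^2+\frac18\zeta_4\lambda_\sigma^4\Big],\qquad
K=\max\big\{\kappa,\ 1+\mathbb E\|X_0\|^N\big\},
$$

$$
\kappa=2+\frac{2\beta}\alpha+\frac{N\lambda_a}{4\alpha}+\frac{\tilde\alpha_r}\alpha\Big(\frac{N\lambda_a+6r\beta}{2r\tilde\alpha_r}\Big)^N,\qquad
\tilde\alpha_1=\alpha,\quad\tilde\alpha_2=\Big[\alpha-\frac{N\lambda_a}4\Big]_+ .
$$

If $\tilde\alpha_r=0$, then $\kappa=\infty$. In that case, or if $\mathbb E\|X_0\|^N=\infty$, both this bound and the original one are vacuous. We therefore assume $\tilde\alpha_r>0$ and $K<\infty$ throughout.

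Theorem 3.1 contains [4, Thm. 3.1], in which $N$ is called $n_e$ and $\kappa$ is called $\kappa_r(n_e)$. The hypotheses are identical, and the bound stated there is

$$
\Big(\frac{6\zeta_1}{\eta M}+c_2\eta+c_3\eta^{1+(1\wedge n/2)}\Big)\big(\kappa+\mathbb E\|X_0\|^N\big),
\tag{3.2}
$$

with

$$
c_2=\tfrac1{16}\big[2\zeta_2\lambda_b^2+\zeta_3\lambda_b\lambda_\sigma^2+\zeta_4(1+3^{n-1})\lambda_\sigma^4\big],
$$

$$
c_3=\tfrac1{48}\big[\zeta_3\lambda_b^3+\zeta_4\lambda_b^4(1+3^{n-1})+4\zeta_4\tfrac{1.5^n}{n^4}(\lambda_b^4+N^2\lambda_\sigma^4)(\lambda_b^n+n!!\,\lambda_\sigma^n)\big].
$$

We have $c\le c_2$ and $c_3\ge0$. Since $\kappa\ge2$, we also have $K\le\kappa+\mathbb E\|X_0\|^N$. Hence the right side of (3.1) is at most (3.2).

## 4 An Explicit Bound on Optimization Error

A minimum is no larger than an average. As in [4], this turns the integration bound into an optimization guarantee.

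**Corollary 4.1 (Optimization error).** *In the setting of Theorem 3.1, if $f$ is bounded below, then*

$$
\min_{1\le m\le M}\mathbb Ef(X_m)-\inf f\le\Big(\frac{6\zeta_1}{\eta M}+c\,\eta\Big)K+\big(p(f)-\inf f\big).
$$

The last term depends only on $f$ and $p$, so any estimate of it can be inserted unchanged.

## 5 Conclusion

We proved the integration error bound of Erdogdu, Mackey, and Shamir by treating the step size as a variable. The drift inequality that stabilizes the chain holds for all smaller steps, and these are exactly the points at which the remainder is evaluated. The resulting bound has two terms instead of three, and their coefficients have no explicit dependence on the growth order $n$.

## A Proof of Theorem 3.1: Integration error

*Proof.* Put $D=(K-1)^{1/N}\ge1$. Lemma A.2 below shows that

$$
\|X_{m,t}\|_{L^N}\le D\qquad\text{for all } m\ge0 \text{ and } 0\le t\le\eta .
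\tag{A.1}
$$

Both $u$ and $f=p(f)+\mathcal Au$ are $\mathcal O(1+\|x\|^{n+2})$, so they are integrable along the chain.

Integrating (2.1), first with $g=u$ and then with $g=\mathcal A_xu$, yields

$$
\mathbb E\,u(Y^x_\eta)-u(x)-\eta\,\mathcal Au(x)=\int_0^\eta(\eta-t)\,\mathbb E\,\mathcal A_x^2u(Y^x_t)\,dt .
\tag{A.2}
$$

The operator $\mathcal A_x$ has constant coefficients. Thus, with $b$ and $\sigma$ evaluated at $x$,

$$
\mathcal A_x^2u=\nabla^2u[b,b]+\sum_j\nabla^3u[b,\sigma_j,\sigma_j]+\frac14\sum_{j,k}\nabla^4u[\sigma_j,\sigma_j,\sigma_k,\sigma_k].
$$

Let $w(x)=(1+\|x\|)/2$. Conditions 1 and 3 give

$$
|\mathcal A_x^2u(y)|\le\Big(\frac{\zeta_2\lambda_b^2}4\,w(x)^2+\frac{\zeta_3\lambda_b\lambda_\sigma^2}8\,w(x)^3+\frac{\zeta_4\lambda_\sigma^4}{64}\,w(x)^4\Big)(1+\|y\|^n),
\tag{A.3}
$$

and the three coefficients sum to $2c$. For $i\in\{2,3,4\}$ we have $n+i\le N$, so Hölder's inequality and (A.1) give

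$$
\mathbb E\big[w(X_m)^i(1+\|X_{m,t}\|^n)\big]\le\Big(\frac{1+D}2\Big)^i(1+D^n)\le1+D^{n+i}\le K .
\tag{A.4}
$$

The middle step is $i$ applications of $\frac{1+D}2(1+D^q)\le1+D^{q+1}$, which is a rearrangement of $(D-1)(D^q-1)\ge0$.

Now set $x=X_m$ in (A.2) and take expectations. By the Poisson equation, (A.3), and (A.4),

$$
\big|\mathbb Eu(X_{m+1})-\mathbb Eu(X_m)-\eta\,\big(\mathbb Ef(X_m)-p(f)\big)\big|\le2cK\int_0^\eta(\eta-t)\,dt=cK\eta^2 .
$$

Summing over $m=1,\dots,M$ and dividing by $\eta M$, we get

$$
\Big|\frac1M\sum_{m=1}^M\mathbb Ef(X_m)-p(f)\Big|\le\frac{\mathbb E|u(X_{M+1})-u(X_1)|}{\eta M}+cK\eta .
$$

Finally, Condition 3, Hölder's inequality, and (A.1) give

$$
\mathbb E|u(X_{M+1})-u(X_1)|\le\zeta_1(1+2D^n)\cdot2D\le6\zeta_1K .
$$

This proves (3.1). $\square$

It remains to prove (A.1). In the next two lemmas, $V(x)=1+\|x\|^N$, and the hypotheses of Theorem 3.1 are in force.

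### A.1 Drift of the $N$-th moment

**Lemma A.1.** *We have $\mathcal AV\le-\alpha V+\alpha\kappa/2$.*

*Proof.* Write $s=\|x\|$, $\lambda=N\lambda_a/4$, and $R=(2\lambda/r+3\beta)/\tilde\alpha_r$. Then $\alpha\kappa=2\alpha+2\beta+\lambda+\tilde\alpha_rR^N$. Differentiating $V$ gives

$$
\mathcal AV(x)=\tfrac N2s^{N-2}\,\mathcal A\|x\|^2+\tfrac{N(N-2)}2s^{N-4}\|\sigma(x)^\top x\|^2 .
$$

By Conditions 1 and 2 and the inequality $N/2\le N-2$,

$$
\begin{aligned}
\mathcal AV(x)+\alpha s^N
&\le\tfrac{N-2}2\,s^{N-2}\big[-\alpha s^2+\lambda s^r+2\beta+\lambda\big]\\
&\le\tfrac{N-2}2\,s^{N-2}\big[\tilde\alpha_r\,s(R-s)+(2\beta+\lambda)(1-s)\big].
\end{aligned}
$$

The second line holds because, for both values of $r$, the second bracket equals the first plus $\beta s$.

For $\rho>0$ and $k\ge0$ we have $s^k(\rho-s)\le\int_0^\rho v^k\,dv=\rho^{k+1}/(k+1)$. Applying this with $(k,\rho)=(N-1,R)$ and $(k,\rho)=(N-2,1)$ gives

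$$
\mathcal AV(x)+\alpha s^N\le\tfrac12\big(\tilde\alpha_rR^N+2\beta+\lambda\big)=\tfrac{\alpha\kappa}2-\alpha .\qquad\square
$$

### A.2 Moment bounds for full and partial steps

**Lemma A.2.** *We have $\mathbb EV(X_{m,t})\le K$ for all $m\ge0$ and $0\le t\le\eta$.*

*Proof.* Fix $x$, and abbreviate $b=b(x)$, $\sigma=\sigma(x)$, and $\xi=\sigma W$. The coordinates $\xi_i$ are centered Gaussians, so Minkowski's inequality in $L^{N/2}$ gives

$$
\|\xi\|_{L^N}^2\le\sum_i\|\xi_i\|_{L^N}^2=\big((N-1)!!\big)^{2/N}\|\sigma\|_{\mathrm F}^2 .
\tag{A.5}
$$

For a polynomial $P(h)$, let $|P|_1$ be the sum of the absolute values of its coefficients. This norm satisfies $|PQ|_1\le|P|_1|Q|_1$. By Cauchy–Schwarz, the random polynomial $P(h)=\|x+h\xi+h^2b\|^2$ has $|P|_1\le(\|x\|+\|\xi\|+\|b\|)^2$. Hence the polynomial $\phi=\mathbb E[P^{N/2}]$ satisfies

$$
|\phi|_1\le\mathbb E\big(\|x\|+\|\xi\|+\|b\|\big)^N\le(N-1)!!\,\big(\|x\|+\|\sigma\|_{\mathrm F}+\|b\|\big)^N\le CV(x).
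$$

The second step uses Minkowski's inequality and (A.5). The third uses Condition 1, together with $1+\|x\|\le2(1\vee\|x\|)$ and $(1\vee\|x\|)^N\le V(x)$.

Since $\xi$ is symmetric, $\phi$ is even. Therefore $\mathbb EV(Y^x_t)=1+\phi(\sqrt t)$ is a polynomial in $t$. Its constant term is $V(x)$, and letting $t\downarrow0$ in (2.1) shows that its linear coefficient is $\mathcal AV(x)$. For $0\le t\le\eta<1$, the remaining terms total at most $t^2|\phi|_1$. By Lemma A.1 and $tC\le\alpha/2$,

$$
\mathbb EV(Y^x_t)\le V(x)+t\,\mathcal AV(x)+t^2CV(x)\le\Big(1-\frac{\alpha t}2\Big)V(x)+\frac{\alpha t}2\,\kappa .
$$

This holds for every $x$. The left side is positive and $V$ is unbounded, so $1-\alpha t/2\ge0$. The right side is thus a convex combination of $V(x)$ and $\kappa\le K$.

Conditioning on $X_m$, we see that $\mathbb EV(X_m)\le K$ implies $\mathbb EV(X_{m,t})\le K$ for all $t\in[0,\eta]$. Since $\mathbb EV(X_0)\le K$ and $X_{m+1}=X_{m,\eta}$, the lemma follows by induction on $m$. $\square$
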